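# Wald's condition is necessary and sufficient for consistent model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for information criteria place regularity conditions on each competing hypothesis, such as compactness, Lipschitz continuity, or a functional central limit theorem. We determine the weakest such condition. For a general loss, a hypothesis can be compared consistently with every rival, by some procedure and under every distribution with a given moment, if and only if it satisfies the finite covering condition from Wald's proof of the consistency of maximum likelihood. The same condition is equivalent to universal consistency of the minimum empirical risk. We construct one information criterion that is strongly consistent for every finite or countable list of such hypotheses, including for strongly mixing data. We give applications to mixtures and regression, and obtain an exact trichotomy for variable selection in classification.

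## 1 Introduction

Let $(X_i)_{i\in\mathbb N}$ be random variables on $(\Omega,\mathcal A,\Pr)$, with values in a Polish space $\mathbb X$ and common law $Q$. They are independent and identically distributed (IID) unless we say otherwise. We write $\mu f=\int f\,d\mu$, $\hat Q_n=n^{-1}\sum_{i\le n}\delta_{X_i}$, $[n]=\{1,\dots,n\}$ and $[\infty]=\mathbb N$.

Consider *hypotheses* $(\mathscr H_k)_{k\in[m]}$, with $m\le\infty$, listed in order of complexity. The models in $\mathscr H_k$ are indexed by $\theta\in\mathbb T_k$ and incur losses $\ell_k(x;\theta)$. Their *empirical* and *expected risks* are $R_{k,n}(\theta)=\hat Q_n\ell_k(\cdot;\theta)$ and $r_k(\theta)=Q\ell_k(\cdot;\theta)$. For a finite measure $\mu$, put
$$v_k(\mu)=\inf_{\theta\in\mathbb T_k}\mu\,\ell_k(\cdot;\theta),$$
so that $v_k(Q)=\inf r_k$ and $v_k(\hat Q_n)=\inf R_{k,n}$. The target of model selection is
$$k^*=k^*(Q)=\min\operatorname*{arg\,min}_{k\in[m]}v_k(Q),$$
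with $k^*=\infty$ if no index is optimal.

A *selector* is any sequence of measurable, possibly randomised, estimators $\hat K_n$ based on $X_1,\dots,X_n$. For finite $m$, it is *universally consistent* over a class of laws $\mathcal Q$ if
$$\lim_{n\to\infty}\Pr\{\hat K_n=k^*(Q)\}=1\quad\text{for IID data from every }Q\in\mathcal Q.\tag{1}$$
An *information criterion* (IC), in the tradition of Akaike (1974) and Schwarz (1978), is a selector of the form
$$\hat K_n=\min\operatorname*{arg\,min}_{k\in[m]}\Big\{\inf_{\theta\in\mathbb T_k}R_{k,n}(\theta)+P_{k,n}\Big\},\tag{2}$$
where the penalties $P_{k,n}\ge0$ may depend on the data.

The assumptions needed for (1) have been weakened several times. Sin and White (1996) and Baudry (2015) require unique minimisers and nonsingular Hessians. The PanIC of Nguyen (2023) requires only compact Euclidean parameter spaces and Lipschitz losses with second moments. Westerhout et al. (2024) admit dependence and discontinuous losses, given a functional limit theorem for the empirical risk. For order selection with smaller penalties, see Gassiat and van Handel (2013), Nguyen and Nguyen (2025), and Mendes (2026).

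These works give sufficient conditions on the hypotheses. They leave open how far the conditions can be relaxed, and whether some other kind of selector could go further than an IC.

We answer both questions. Among conditions imposed on each hypothesis separately, the weakest under which *any* selector achieves (1) is the covering condition of Wald (1949). Under that condition, one explicit IC is strongly consistent. It needs no compactness, no uniform law of large numbers, no rate of convergence for $\inf R_{k,n}$, and no bound on $k^*$.

The closest structural result is that of van Handel (2013), who proved that separable, uniformly bounded universal Glivenko–Cantelli classes have finite bracketing numbers (see also Adams and Nobel, 2010). We obtain a covering from convergence of the minimum alone, which is a weaker property. Our proof adapts his weakly dense sets and nested compact sets, which draw on Bourgain et al. (1978). The key theorem of Vapnik (1998, Ch. 3) concerns a stronger notion of consistency, required on every upper level set of the risk. Perlman (1972) characterises consistency of approximate minimisers at a fixed law.

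Our impossibility argument treats a large sample as a population. This device is used by Shalev-Shwartz et al. (2010) for learnability at a uniform rate, and by Müller et al. (2025) for finite-sample bounds on the optimal risk. Here it must be iterated, since refuting (1) requires a single law that defeats the selector at infinitely many sample sizes. General topological criteria for the existence of consistent procedures appear in Le Cam and Schwartz (1960), Dembo and Peres (1994), and Boeken et al. (2026).

Section 2 states the main results, Section 3 applies them, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Main results

Fix a Borel function $G:\mathbb X\to[1,\infty)$ and a number $p>1$. Throughout, $\mathcal Q$ is the class of all laws with $QG^p<\infty$, and every hypothesis satisfies the following assumptions.

**A1** $\mathbb T_k$ is a separable metric space, and $\ell_k:\mathbb X\times\mathbb T_k\to[0,\infty)$ is Borel in $x$ and continuous in $\theta$.

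**A2** Each point of $\mathbb T_k$ has a neighbourhood on which $\ell_k(\cdot;\theta)\le CG$, for a constant $C$ that may depend on the point and on $k$.

We say that $\mathscr H_k$ is *Wald at $Q$* if, for every $\epsilon>0$, the space $\mathbb T_k$ is a union of finitely many nonempty sets $\mathbb S$, each satisfying
$$Q\Big\{\inf_{\theta\in\mathbb S}\ell_k(\cdot;\theta)\Big\}\ge v_k(Q)-\epsilon.\tag{3}$$
We say that it is *Wald* if this holds at every $Q\in\mathcal Q$.

**Remark 1.** Adding the same integrable function of $x$ to all losses does not change $k^*$, so losses bounded below by $-G$ are covered. This includes the compact Lipschitz setting of Nguyen (2023), with $p=2$. Any countable class of bounded losses, such as zero–one losses, is covered by giving $\mathbb T_k$ the discrete metric.

The minimum empirical risk always has a limit, although it may be the wrong one.

**Lemma 1.** *For IID data from $Q\in\mathcal Q$, the variable $\inf R_{k,n}$ converges in mean to a constant $\underline v_k(Q)\le v_k(Q)$.*

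We call $\underline v_k(Q)$ the *apparent risk*.

### 2.1 When selection is possible

**Theorem 1.** *Let $\mathscr H$ be a hypothesis with empirical risk $R_n$ and optimal risk $v$. The following statements are equivalent.*

1. *For every hypothesis $\mathscr H'$, the pair $(\mathscr H,\mathscr H')$ admits a universally consistent selector.*
2. *Statement 1 holds whenever $\mathscr H'$ consists of a single model with constant loss.*
3. *For IID data from every $Q\in\mathcal Q$, $\inf R_n\to v(Q)$ in probability.*
4. *For every stationary ergodic sequence with marginal law $Q\in\mathcal Q$, $\inf R_n\to v(Q)$ almost surely.*
5. *$\mathscr H$ is Wald.*

The implication $5\Rightarrow4$ is Wald's argument. The main content lies in $2\Rightarrow3$ and $3\Rightarrow5$.

**Remark 2.** The implication $3\Rightarrow5$ contains van Handel's bracketing theorem for countable classes. Given a universal Glivenko–Cantelli class of functions $|h|\le1$, apply it to the losses $1+yh(w)$, with $y\in\{-1,1\}$. When $Y$ is a fair sign independent of $W$, inequality (3) reads $\mathrm E\{\sup_{\mathbb S}h(W)-\inf_{\mathbb S}h(W)\}\le2\epsilon$. Wald hypotheses need not be Glivenko–Cantelli, as unrestricted linear regression shows (Section 3.2).

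### 2.2 A criterion for all Wald hypotheses

Choose a dense sequence $(\theta_{k,j})_{j\in\mathbb N}$ in each $\mathbb T_k$, and tuning sequences satisfying B1.

**B1** $0<a_n\to0$, and $b_n$ and $J_n$ are nondecreasing sequences of positive integers tending to infinity.

Let $\mathbb T_{k,n}=\{\theta_{k,j}:j\le J_n,\ \ell_k(\cdot;\theta_{k,j})\le b_nG\}$. With $\min\emptyset=\infty$, define
$$L_{k,n}=\inf_{\theta\in\mathbb T_k}\hat Q_n\{\ell_k(\cdot;\theta)\wedge b_nG\},\qquad U_{k,n}=\min_{\theta\in\mathbb T_{k,n}}R_{k,n}(\theta).$$
Thus $L_{k,n}\le\inf R_{k,n}\le U_{k,n}$. For $k\le J_n$, we use the penalty
$$P_{k,n}=\big(U_{k,n}-\inf R_{k,n}\big)+\sum_{l<k}(U_{l,n}-L_{l,n})+ka_n,\tag{4}$$
and for $k>J_n$ we set $P_{k,n}=\infty$. Each hypothesis is thereby charged for the uncertainty about the optimal risks of all simpler ones. We require one of the following two assumptions.

**B2** The data are IID, $p\ge2$, and $na_n^2/\{b_n^2\log(nJ_n)\}\to\infty$.

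**B2\*** The data are stationary, with strong mixing coefficients $\alpha(i)=O(i^{-\gamma})$ for some $\gamma>0$, and $J_nb_n/a_n=n^{o(1)}$.

**Theorem 2.** *Assume that $Q\in\mathcal Q$, that B1 holds, and that B2 or B2\* holds. Then the IC with penalty (4) satisfies $\limsup_n\hat K_n\le k^*$ almost surely. If $\mathscr H_k$ is Wald at $Q$ for every $k<k^*$, then*
$$\Pr\Big(\lim_{n\to\infty}\hat K_n=k^*\Big)=1.$$
*This includes the cases $m=\infty$ and $k^*=\infty$.*

Theorems 1 and 2 together give the following conclusion.

**Corollary 1.** *Consider any collection of hypotheses that includes the single models with constant loss. Suppose that each ordered pair from the collection admits some universally consistent selector. Then the IC with penalty (4) is strongly consistent for every finite or countable list from the collection, at every $Q\in\mathcal Q$, under B1 and either B2 or B2\*.*

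**Remark 3.** Write $\log_+=\max\{1,\log\}$. The choice $a_n=1/\log_+n$ and $b_n=J_n=\lceil\log_+n\rceil$ meets B1 and the tuning requirement of B2\*, without knowledge of $p$ or $\gamma$.

In the setting of Nguyen (2023), with dimensions at most $q$, one can instead take $a_n=n^{-1/2}\log_+n$, $b_n=\lceil\log_+^{1/4}n\rceil$ and $J_n=n^q$. Enumerate the $\theta_{k,j}$ so that the first $J_n$ form an $O(1/n)$-net. Then $P_{k,n}=ka_n+O(1/n)$ almost surely, and (4) reduces to a PanIC.

**Remark 4.** Bounding an optimal value from both sides is standard in stochastic programming (Mak et al., 1999). Data-dependent penalties based on uniform deviations are studied by Koltchinskii (2001) and Bartlett et al. (2002). Uniform deviations need not vanish for Wald hypotheses.

### 2.3 Impossibility for a given list

The necessity in Theorem 1 follows from a more general obstruction. If the apparent risks strictly favour too simple a hypothesis at even one law, then every selector fails at some law.

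**Theorem 3.** *Let $m<\infty$. Suppose that, for some $Q\in\mathcal Q$,*
$$\min_{k<k^*(Q)}\underline v_k(Q)<\min_{k\ge k^*(Q)}\underline v_k(Q).\tag{5}$$
*Then no selector is universally consistent.*

**Remark 5.** Replacing each $\mathscr H_k$ by $\bigcup_{l\le k}\mathscr H_l$ leaves $k^*$ unchanged, so the conclusion also holds for the resulting nested list.

The constant rivals in Theorem 1 are only a convenient choice. Suppose that $\mathscr H$ is not Wald, and let $\mathscr H'$ be any Wald hypothesis, with optimal risk $v'$. Choose $Q$ and $c$ with $\underline v(Q)<v'(Q)+c<v(Q)$. Then Theorem 3 shows that no procedure can consistently decide whether $v\le v'+c$.

## 3 Example applications

Wald's argument gives a simple way to verify (3). Suppose that $\mathbb T_k$ lies in a compact metric space, to which $\ell_k(x;\cdot)$ extends continuously with values in $[0,\infty]$. Suppose also that the extension does not lower the optimal risk. By monotone convergence, every point has a neighbourhood satisfying (3), and finitely many of these cover the space. In particular, $\mathscr H_k$ is Wald whenever $\mathbb T_k$ is compact.

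### 3.1 Finite mixture models

For each $k\in\mathbb N$, let $\mathscr H_k$ consist of the $k$-component normal mixtures on $\mathbb R$, with unrestricted means and standard deviations at least $\sigma_0>0$. Take $G(x)=1+x^2$ and
$$\ell_k(x;\theta)=-\log\Big\{\sigma_0\sqrt{2\pi}\sum_{z=1}^k\pi_z\phi(x;\xi_z,\sigma_z^2)\Big\}.$$
The loss is nonnegative and at most the largest component loss, so A1 and A2 hold.

Add a point at infinity to the component space $\mathbb R\times[\sigma_0,\infty)$, and assign it the zero density. Each extended mixture is bounded above by a genuine $k$-component mixture, so the optimal risk is unchanged. Hence every $\mathscr H_k$ is Wald.

Theorem 2 now gives $\hat K_n\to k^*$ almost surely for every stationary, polynomially mixing sequence with a moment of order greater than two. The model may be misspecified, and neither the order nor the means need a prior bound.

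### 3.2 Least absolute deviation regression

Let $X=(W,Y)$, with loss $|y-h(w)|$.

First take $h(w)=\theta^\top w$, with $\theta\in\mathbb R^q$ unrestricted, and $G=1+|y|+\|w\|$. Almost surely, both risks depend only on the projection of $\theta$ onto the smallest linear subspace carrying $W$. On that subspace the expected risk is coercive, and the convex empirical risks converge to it uniformly on compact sets. Statement 3 of Theorem 1 follows, so the hypothesis is Wald.

Next let $W$ take values in any complete separable metric space, and let $\mathscr H_k$ consist of all $k$-Lipschitz functions into $[-k,k]$. This class is compact and metrisable under pointwise convergence, so it is Wald with $G=1+|y|$. No entropy condition on the covariate space is needed.

Finally, on $\mathbb X=[-1,1]^2$, compare a sinusoid with a straight line:
$$\mathscr H_1=\{\sin(\theta w):\theta\in\mathbb R\},\qquad\mathscr H_2=\{\theta_1+\theta_2w:\theta\in[-1,1]^2\}.$$
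Both losses are bounded and uniformly Lipschitz in the parameter. Let $W$ be uniform, and let $Y\in\{-1,1\}$ be independent of $W$, with $\Pr(Y=1)=3/4$. Then $v_1(Q)=1$ and $v_2(Q)=\underline v_2(Q)=1/2$.

The observed covariates are almost surely linearly independent over the rationals, so Kronecker's theorem gives $\underline v_1(Q)=0$. By Theorem 3, no selector is universally consistent for this pair. Of the PanIC assumptions, only compactness fails.

### 3.3 Variable selection in classification

Let $\mathcal C$ be a nonempty countable class of Borel maps from a Polish space $\mathbb W$ to $\{0,1\}$. We observe $X=(W,Z,Y)\in\mathbb W\times\{0,1\}^2$ and ask whether the binary covariate $Z$ is needed. With $G=1$, the two nested hypotheses have losses
$$\ell_1=\mathbf 1\{h(w)\ne y\},\quad h\in\mathcal C,\qquad\quad\ell_2=\mathbf 1\{h_z(w)\ne y\},\quad h_0,h_1\in\mathcal C.$$
Call a subset of $\mathbb W$ *finitely shattered* if $\mathcal C$ realises every labelling of each of its finite subsets.

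**Theorem 4.** *Exactly one of the following cases holds.*

*(a) $\mathcal C$ has finite Vapnik–Chervonenkis (VC) dimension. Then every IC with $P_{k,n}\to0$ and $\sqrt n(P_{2,n}-P_{1,n})\to\infty$ is universally consistent.*

*(b) $\mathcal C$ has infinite VC dimension, but every finitely shattered set is countable. Then the IC of Theorem 2 is strongly consistent at every law, but no IC with non-random penalties is universally consistent.*

*(c) Some uncountable set is finitely shattered. Then no selector is universally consistent.*

Half-planes with rational coefficients fall under (a). Finite subsets of $\mathbb N$, which describe a categorical covariate with unboundedly many levels, fall under (b). Convex polygons with rational vertices fall under (c), since they finitely shatter a circle.

## 4 Discussion

Theorem 1 identifies how far the regularity assumptions of general consistency theorems can be weakened, and Theorem 2 shows that an IC reaches that limit. By Theorem 4(b), its penalty must depend on the data. We note three limits to these conclusions.

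Firstly, necessity concerns a hypothesis that must be compared with all rivals, or just with all constant ones. A particular list can be solvable without being Wald, as when its members coincide. For a particular list, Theorem 3 gives an obstruction, and Theorem 4 gives an exact answer for one family of problems. We do not characterise all solvable lists.

Secondly, universality is over all laws with the given moment. The laws that defeat a selector in our proofs have atoms, and more may be possible over a dominated family. Some assumption beyond a first moment is needed in general, even to compare a single mean with a constant (Dembo and Peres, 1994).

Thirdly, the results are asymptotic. We make no claim about the finite-sample performance of (4), and smaller penalties will be preferable where their consistency is known.

## Appendix

### Technical definitions and results

#### Reduction to countable families

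Let $\mathcal F_k=\{\ell_k(\cdot;\theta_{k,j}):j\in\mathbb N\}$. If $\mu G<\infty$, then $\theta\mapsto\mu\ell_k(\cdot;\theta)$ is continuous by dominated convergence. Hence $v_k(\mu)=\inf_{f\in\mathcal F_k}\mu f$.

The infimum in (3) is Borel, since $\mathbb S$ is separable, and it is unchanged when $\mathbb S$ is replaced by its closure. It therefore suffices to verify (3) for a finite cover of $\mathcal F_k$.

Below, a *family* is a nonempty countable set $\mathcal F$ of nonnegative Borel functions, each bounded by a multiple of $G$. Its value $v(\mu)=\inf_{f\in\mathcal F}\mu f$ is concave in $\mu$.

#### Weighted samples

Fix a family and IID data from $Q\in\mathcal Q$. For a finite measure $\mu$ with finite support and $s\ge0$, define
$$\rho(\mu,s)=\sup_n\mathrm E\,v(\mu+s\hat Q_n)\le v(\mu+sQ).$$
Lemma 1 is the case $(\mu,s)=(0,1)$ of part (a) below, with $\underline v(Q)=\rho(0,1)$.

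**Lemma 2.** *(a) For weights $\lambda_1,\dots,\lambda_N\ge0$ with sum $s$,*
$$\mathrm E\Big|v\Big(\mu+\sum_{i\le N}\lambda_i\delta_{X_i}\Big)-\rho(\mu,s)\Big|\to0\quad\text{as }\max_i\lambda_i\to0.$$

*(b) As $N\to\infty$, $\sup_{0\le t\le s}|\rho(\mu+t\hat Q_N,s-t)-\rho(\mu,s)|\to0$ in probability.*

*Proof.* We may assume that $s>0$. For $u\in(0,\infty]$, put
$$\Phi_u(\lambda)=\inf_{f\in\mathcal F}\Big\{\mu f+\sum_i\lambda_i\,(f(X_i)\wedge u)\Big\}.$$
The map $\lambda\mapsto\mathrm E\Phi_u(\lambda)$ is concave, symmetric, and unchanged by appending zeros. Let $e_{n,u}$ be its value at $n$ equal weights.

If $\max_i\lambda_i\le s/n$, then $\lambda$ is a convex combination of vectors with $n$ entries equal to $s/n$ and the rest zero. Also, averaging the permutations of $\lambda$ gives $N$ equal weights. Therefore
$$e_{n,u}\le\mathrm E\Phi_u(\lambda)\le e_{N,u}.$$
It follows that $\mathrm E\Phi_u(\lambda)\to\rho_u:=\sup_ne_{n,u}$ as $\max_i\lambda_i\to0$.

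At $n$ equal weights, nonnegativity gives $\Phi_\infty\wedge(su/n)\le\Phi_u\le\Phi_\infty$. Hence $e_{n,u}\uparrow e_{n,\infty}$ as $u\uparrow\infty$. Exchanging suprema yields $\rho_u\uparrow\rho_\infty=\rho(\mu,s)$.

For finite $u$, changing $X_i$ changes $\Phi_u$ by at most $u\lambda_i$. The Efron–Stein inequality then gives $\operatorname{Var}\Phi_u\le u^2s\max_i\lambda_i$. Consequently,
$$\mathrm E|\Phi_\infty-\rho_\infty|\le\mathrm E(\Phi_\infty-\Phi_u)+(\operatorname{Var}\Phi_u)^{1/2}+|\mathrm E\Phi_u-\rho_\infty|\longrightarrow2(\rho_\infty-\rho_u).$$
Letting $u\to\infty$ proves (a).

For (b), let $\hat Q'_M$ be the empirical measure of an independent sample. By (a),
$$\psi_N(t):=\rho(\mu+t\hat Q_N,s-t)=\lim_{M\to\infty}\mathrm E\big\{v(\mu+t\hat Q_N+(s-t)\hat Q'_M)\mid X_1,\dots,X_N\big\},$$
so $\psi_N$ is concave. When $M\ge N$, all weights in the pooled sample are at most $s/N$. Fatou's lemma, Jensen's inequality and (a) thus give $\mathrm E|\psi_N(t)-\rho(\mu,s)|\to0$ for each $t$. Finally, a concave function that is within $\eta$ of a constant at $0$, $s/2$ and $s$ is within $3\eta$ of it on all of $[0,s]$. ∎

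#### A law that defeats a given test

Fix $Q\in\mathcal Q$ and two families $\mathcal F_-$ and $\mathcal F_+$, with values $v_-$ and $v_+$. Put $\Delta=v_--v_+$. A *state* is a pair $(\mu,s)$, where $s\in[0,1]$ and $\mu$ is finitely supported with mass $1-s$. Its law $\mu+sQ$ belongs to $\mathcal Q$.

**Lemma 3.** *Suppose that a set $\mathcal S$ of states contains $(0,1)$ and has the following properties.*

*(S1) $\Delta(\mu+sQ)>0$ for every $(\mu,s)\in\mathcal S$.*

*(S2) For every $(\mu,s)\in\mathcal S$ and $\epsilon>0$, on events whose probability tends to one as $N\to\infty$, there is a $t\in[0,s]$ such that $(\mu+t\hat Q_N,s-t)\in\mathcal S$ and $\Delta(\mu+t\hat Q_N+(s-t)Q)<\epsilon$.*

*Then there are no Borel tests $\varphi_n:\mathbb X^n\to[0,1]$ such that $(Q')^n\varphi_n\to\mathbf 1\{\Delta(Q')>0\}$ for every $Q'\in\mathcal Q$.*

*Proof.* Suppose that such tests exist. We first note that, for any fixed law $Q'$ and fixed $n$,
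$$\sup_{0\le t\le1}\big|\{Q'+t(\hat Q_N-Q)\}^n\varphi_n-(Q')^n\varphi_n\big|\to0\quad\text{in probability}.\tag{6}$$
Indeed, expanding the product measure gives finitely many terms $t^a(\hat Q_N-Q)^a\psi$, with $a\ge1$ and $\psi$ a fixed bounded Borel function. Each coefficient $(\hat Q_N-Q)^a\psi$ tends to zero by the law of large numbers for V-statistics.

We construct states $(\mu_j,s_j)\in\mathcal S$ with laws $Q_j$, starting from $(\mu_1,s_1)=(0,1)$ and $n_0=0$. Given the $j$th state, use (S1) to choose $n_j>n_{j-1}$, and choose $f_j\in\mathcal F_-$, such that
$$Q_j^{n_j}\varphi_{n_j}>1-2^{-j},\qquad Q_jf_j\le v_-(Q_j)+2^{-j}.$$
By (S2), (6) and the law of large numbers, for large $N$ there are a realisation $\nu_j$ of $\hat Q_N$ and a number $t_j\in[0,s_j]$ with the following properties. The state $(\mu_{j+1},s_{j+1})=(\mu_j+t_j\nu_j,s_j-t_j)$ belongs to $\mathcal S$, we have
$$\Delta(Q_{j+1})<2^{-j},\qquad\nu_jG^p\le QG^p+1,$$
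and, for all $i\le j$,
$$|Q_{j+1}^{n_i}\varphi_{n_i}-Q_j^{n_i}\varphi_{n_i}|\le2^{-j},\qquad|Q_{j+1}f_i-Q_jf_i|\le2^{-j}.\tag{7}$$

Define $Q_\infty=\sum_jt_j\nu_j+(1-\sum_jt_j)Q$. Then $Q_\infty\in\mathcal Q$, and
$$\int G^p\,d|Q_\infty-Q_j|\le(2QG^p+1)\sum_{i\ge j}t_i\to0.$$
Thus $Q_j\to Q_\infty$ in total variation, and $Q_jf\to Q_\infty f$ for every $f$ in either family. Summing the bounds (7) gives
$$Q_\infty^{n_j}\varphi_{n_j}\ge1-3\cdot2^{-j}.$$
It also gives, for $j\ge2$ and every $f\in\mathcal F_+$,
$$v_-(Q_\infty)\le Q_\infty f_j\le v_-(Q_j)+3\cdot2^{-j}\le v_+(Q_j)+5\cdot2^{-j}\le Q_jf+5\cdot2^{-j}.$$
Let $j\to\infty$ and take the infimum over $f$ to obtain $\Delta(Q_\infty)\le0$. Since $Q_\infty^{n_j}\varphi_{n_j}\to1$, this is a contradiction. ∎

#### Deviations over finite sets

**Lemma 4.** *Assume that $Q\in\mathcal Q$, that B1 holds, and that B2 or B2\* holds. Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be non-random sets of Borel functions, with $|\mathcal G_n|\le J_n^2+b_n(2+\log_2n)$ and $0\le f\le b_nG$ for $f\in\mathcal G_n$. Then*
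$$\max_{f\in\mathcal G_n}|\hat Q_nf-Qf|=o(a_n)\quad\text{almost surely}.$$

*Proof.* Under B2, put $u_n=\{n/\log(nJ_n)\}^{1/2}$, so that $b_n/u_n=o(a_n)$. Uniformly over $\mathcal G_n$, the set $\{G>u_n\}$ contributes at most $(b_n/u_n)(\hat Q_nG^2+QG^2)$ to the deviation. This is $O(b_n/u_n)$ almost surely. For the remainder, Bernstein's inequality gives
$$\Pr\Big\{|(\hat Q_n-Q)f\mathbf 1\{G\le u_n\}|>\frac{Cb_n}{u_n}\Big\}\le2\exp\Big\{-\frac{C^2\log(nJ_n)}{2QG^2+2C/3}\Big\}.$$
For large $C$, the right side is at most $2(nJ_n)^{-4}$. Since $|\mathcal G_n|\le(nJ_n)^2$ eventually, a union bound and the Borel–Cantelli lemma finish this case.

Under B2\*, the sequence is ergodic, and we may assume that $\gamma<1$. Variables bounded by $u$ and separated by $i$ steps have covariance at most $4u^2\alpha(i)$. For $0\le f\le G$, truncating at $G\le u$ therefore gives
$$\mathrm E|\hat Q_nf-Qf|\le Cun^{-\gamma/2}+2u^{1-p}QG^p.$$
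With $u=n^{\gamma/(2p)}$, this is $O(n^{-\delta})$ uniformly in $f$, where $\delta=\gamma(p-1)/(2p)$.

Let $n_i=i^\beta$, for an integer $\beta>2/\delta$. Since $b_n|\mathcal G_n|\le n^{o(1)}$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely,
$$\max_{f\in\mathcal G_{n_i}}|\hat Q_{n_i}f-Qf|\le n_i^{-\delta/3}\quad\text{for all large }i.$$
For $n_{i-1}<n\le n_i$, put $\eta_i=1-n_{i-1}/n_i=O(n^{-1/\beta})$. By Hölder's inequality, every $f\in\mathcal G_n\subset\mathcal G_{n_i}$ satisfies
$$|\hat Q_nf-\hat Q_{n_i}f|\le b_n\big\{\eta_i^{1-1/p}(\hat Q_{n_i}G^p)^{1/p}+\eta_i\hat Q_nG\big\}.$$
The averages on the right are almost surely bounded, by the ergodic theorem. The maximal deviation is thus $O(n^{-\delta'})$ for some $\delta'>0$, which is $o(a_n)$. ∎

### Proofs

#### Proof of Theorem 1

We use Theorems 2 and 3, whose proofs do not depend on this one. The implications $1\Rightarrow2$ and $4\Rightarrow3$ are immediate. Theorem 2, under B2\*, gives $5\Rightarrow1$, because it places no Wald condition on the last hypothesis.

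**$2\Rightarrow3$.** If statement 3 fails, Lemma 1 provides $Q$ and $c$ with $0\le\underline v(Q)<c<v(Q)$. The rival with constant loss $c$ then satisfies (5), so statement 2 fails.

**$5\Rightarrow4$.** Take a finite cover as in (3), and write $g_{\mathbb S}=\inf_{\theta\in\mathbb S}\ell(\cdot;\theta)$. For every $f\in\mathcal F$,
$$\min_{\mathbb S}\hat Q_ng_{\mathbb S}\le\inf R_n\le\hat Q_nf.$$
Apply the ergodic theorem, take the infimum over $f$, and let $\epsilon\downarrow0$ along a sequence.

**$3\Rightarrow5$.** Assume statement 3, and suppose that $\mathscr H$ is not Wald at some $Q\in\mathcal Q$. We construct another law at which statement 3 fails.

*Step 1: a function that the losses approach on all sets of positive measure.* For nonempty $\mathcal E\subset\mathcal F$, put $g_{\mathcal E}=\inf_{f\in\mathcal E}f$. There is an $a<v(Q)$ such that no finite collection of sets $\mathcal E$ with $Qg_{\mathcal E}\ge a$ covers $\mathcal F$. The complements of these sets therefore belong to a common ultrafilter $\mathcal U$ on $\mathcal F$. Every $\mathcal E\in\mathcal U$ then has $Qg_{\mathcal E}<a$.

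Choose decreasing sets $\mathcal E_i\in\mathcal U$ with $Qg_{\mathcal E_i}\uparrow\sup_{\mathcal E\in\mathcal U}Qg_{\mathcal E}$, and let $g=\lim_ig_{\mathcal E_i}$. Then $Qg\le a$. We set $g=0$ on the null set where this limit is infinite. For $\mathcal E\in\mathcal U$, we have $Q(g_{\mathcal E}\vee g_{\mathcal E_i})\le Qg_{\mathcal E\cap\mathcal E_i}\le Qg$. Letting $i\to\infty$ gives
$$g_{\mathcal E}\le g\quad Q\text{-almost everywhere, for each }\mathcal E\in\mathcal U.\tag{8}$$

Put $\delta=\{v(Q)-Qg\}/3>0$. We claim that, for any finitely many Borel sets $B_l$ of positive $Q$-measure, some $f\in\mathcal F$ satisfies
$$Q(B_l\cap\{f<g+\delta\})>0\quad\text{for every }l.\tag{9}$$
Otherwise, the sets $\mathcal D_l=\{f\in\mathcal F:f\ge g+\delta\text{ almost everywhere on }B_l\}$ cover $\mathcal F$, so one of them belongs to $\mathcal U$. Since that set is countable, $g_{\mathcal D_l}\ge g+\delta$ almost everywhere on $B_l$. This contradicts (8).

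*Step 2: samples that no model fits as well as $g$.* For $z\in\mathbb X^n$, write $\nu_z=n^{-1}\sum_i\delta_{z_i}$. By statement 3, $v(\hat Q_n)-\hat Q_ng\to3\delta$ in probability. We can therefore fix $n\ge2$ and a compact set $K_\emptyset\subset\mathbb X^n$, of positive $Q^n$-measure, on which all $G(z_i)$ and $g(z_i)$ are bounded and
$$\nu_zf\ge\nu_zg+2\delta\quad\text{for all }f\in\mathcal F,\ z\in K_\emptyset.\tag{10}$$

*Step 3: a tree of such samples.* We construct compact sets $K_\sigma$ of positive $Q^n$-measure, indexed by finite binary strings. Each is contained in its parent, and those at level $d\ge1$ have diameter at most $2^{-d}$. They need not be disjoint. We arrange that, for every $d\ge1$ and every map $\chi:\{0,1\}^d\to[n]$, some $f_\chi\in\mathcal F$ satisfies
$$f_\chi(z_{\chi(\sigma)})<g(z_{\chi(\sigma)})+\delta\quad\text{for all }\sigma\in\{0,1\}^d,\ z\in K_\sigma.\tag{11}$$

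To build level $d$, start with any compact subsets of the parents that have positive measure and the required diameter. Then treat the finitely many maps $\chi$ in turn.

Given $\chi$, let $B_\sigma$ be the set of $x$ for which the section of $K_\sigma$ at $z_{\chi(\sigma)}=x$ has positive $Q^{n-1}$-measure. Fubini's theorem gives $Q(B_\sigma)>0$. Apply (9) to these sets to obtain $f_\chi$. By Fubini's theorem again, the part of each $K_\sigma$ on which the inequality in (11) holds has positive measure. Replace $K_\sigma$ by a compact subset of that part with positive measure. Shrinking preserves all earlier requirements.

*Step 4: the new law.* For $\omega\in\{0,1\}^{\mathbb N}$, let $\zeta(\omega)$ be the unique point of $\bigcap_dK_{\omega_1\cdots\omega_d}$. The map $\zeta$ is continuous. Let $\omega$ be a sequence of fair bits, let $I$ be independent and uniform on $[n]$, and let $Q'$ be the law of the coordinate $\zeta(\omega)_I$. Since $G$ is bounded $Q'$-almost surely, $Q'\in\mathcal Q$. Averaging (10) over $z=\zeta(\omega)$ gives
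$$v(Q')\ge Q'g+2\delta.$$

Now generate an IID sample $X'_i=\zeta(\omega^i)_{I_i}$, $i\in[N]$, from $Q'$. Almost surely the $\omega^i$ are distinct, so their prefixes of some length $d$ are distinct. Choose $\chi$ that sends the prefix of $\omega^i$ to $I_i$ for each $i$. By (11), $f_\chi(X'_i)<g(X'_i)+\delta$ for all $i\in[N]$. Hence, almost surely,
$$\limsup_{N\to\infty}v(\hat Q'_N)\le Q'g+\delta<v(Q').$$
This contradicts statement 3. ∎

#### Proof of Theorem 2

Write $v_k=v_k(Q)$. For $k\le J_n$, the objective in (2) equals
$$I_{k,n}=U_{k,n}+\sum_{l<k}(U_{l,n}-L_{l,n})+ka_n.$$
For each fixed $k$, this is finite for all large $n$.

Let $\mathcal G_n$ contain the losses $\ell_k(\cdot;\theta)$ with $k\le J_n$ and $\theta\in\mathbb T_{k,n}$. If $k^*<\infty$, choose $f_i\in\mathcal F_{k^*}$ with $Qf_i\le v_{k^*}+2^{-i}$, and also include the functions $f_i\wedge bG$ for $0\le i\le\lceil\log_2n\rceil$ and $b\in[b_n]$. Lemma 4 applies. Almost surely, there is therefore a sequence $\epsilon_n=o(a_n)$ such that
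$$U_{k,n}\ge v_k-\epsilon_n\quad(k\le J_n),\qquad L_{k^*,n}\le v_{k^*}+n^{-1}+\epsilon_n,\tag{12}$$
where the second bound applies when $k^*<\infty$.

Both B2 and B2\* imply that $n^{-1}=o(a_n)$. Thus, for all large $n$, simultaneously over $k^*<k\le J_n$,
$$I_{k,n}-I_{k^*,n}\ge U_{k,n}-L_{k^*,n}+a_n\ge a_n-2\epsilon_n-n^{-1}>0.$$
This proves the first assertion.

Every $\theta_{k,j}$ eventually belongs to $\mathbb T_{k,n}$. The ergodic theorem and (12) then give $U_{k,n}\to v_k$ almost surely, for each $k$.

Suppose that $\mathscr H_l$ is Wald at $Q$, and take a finite cover as in (3). Each $g_{\mathbb S}=\inf_{\theta\in\mathbb S}\ell_l(\cdot;\theta)$ is bounded by a multiple of $G$. For large $n$, therefore,
$$L_{l,n}\ge\min_{\mathbb S}\hat Q_n(g_{\mathbb S}\wedge b_nG)=\min_{\mathbb S}\hat Q_ng_{\mathbb S}.$$
It follows that $\liminf_nL_{l,n}\ge v_l$, and so $U_{l,n}-L_{l,n}\to0$ almost surely.

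Under the stated Wald assumption, we conclude that $I_{k,n}\to v_k$ for every finite $k\le k^*$. For each $k<k^*$, there is a finite $l\le k^*$ with $v_l<v_k$. Hence $\hat K_n\ne k$ eventually. Together with the first assertion, this proves the theorem. ∎

#### Proof of Theorem 3

Put $\kappa=k^*(Q)$, $\mathcal F_-=\bigcup_{k<\kappa}\mathcal F_k$ and $\mathcal F_+=\bigcup_{k\ge\kappa}\mathcal F_k$. Then $\Delta(Q')>0$ if and only if $k^*(Q')\ge\kappa$. A universally consistent selector would give the tests $\varphi_n=\Pr(\hat K_n\ge\kappa\mid X_1,\dots,X_n)$ that Lemma 3 excludes. It remains to verify the assumptions of that lemma.

Let $\rho_-$ and $\rho_+$ be the functionals of Lemma 2 for the two families, and put
$$\mathcal S=\{(\mu,s):\Delta(\mu+sQ)>0,\ \rho_-(\mu,s)<\rho_+(\mu,s)\}.$$
By Lemma 1, the apparent risk of a finite union is the minimum of the apparent risks. Thus (5) gives $(0,1)\in\mathcal S$. Property (S1) holds by definition.

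Fix $(\mu,s)\in\mathcal S$ and $\epsilon>0$. By Lemma 2(b), with probability tending to one,
$$\rho_-(\mu+t\hat Q_N,s-t)<\rho_+(\mu+t\hat Q_N,s-t)\quad\text{for all }t\in[0,s].\tag{13}$$
On this event, consider $D(t)=\Delta(\mu+t\hat Q_N+(s-t)Q)$. We have $D(0)>0$, and (13) at $t=s$ says that $D(s)<0$.

Each of the two values defining $D$ is a finite-valued infimum of affine functions of $t$. It is therefore concave and upper semicontinuous, and hence continuous on $[0,s]$. So some $t$ has $0<D(t)<\epsilon$, and the corresponding state belongs to $\mathcal S$ by (13). This proves (S2). ∎

#### Proof of Theorem 4

The three cases are exhaustive and mutually exclusive.

**Case (a).** Both loss classes are VC classes, so $\inf R_{k,n}-v_k(Q)=O_{\Pr}(n^{-1/2})$. As in Nguyen (2023, Thm. 1), the penalty difference dominates this error when $v_1=v_2$, and is negligible when $v_1>v_2$.

**Case (b), consistency.** We use van Handel (2013, Thm. 1.3) in the following form. Either $\mathcal C$ has finite $L^1$ bracketing numbers at every scale under every law, or it contains a sequence $(h_j)$ for which $w\mapsto(h_j(w))_{j\in\mathbb N}$ maps $\mathbb W$ onto $\{0,1\}^{\mathbb N}$.

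In the second case, enumerate the finite unions of rational intervals as $(A_j)$. For each $u\in\mathbb R$, choose $w_u$ with $h_j(w_u)=\mathbf 1\{u\in A_j\}$ for all $j$. The points $w_u$ form an uncountable finitely shattered set, which is excluded.

The bracketing numbers are therefore finite. The classifiers in a bracket of width $\epsilon$ satisfy (3), so $\mathscr H_1$ is Wald and Theorem 2 applies.

**Case (b), non-random penalties.** Put $d_n=P_{2,n}-P_{1,n}$ and $D_n=v_1(\hat Q_n)-v_2(\hat Q_n)$. Then $\hat K_n=2$ exactly when $D_n>d_n$.

Suppose first that $\limsup d_n>0$, and choose $0<\eta<\min\{1/2,\limsup d_n\}$. Let $W$ equal a fixed shattered point, let $Z$ be a fair bit, and let $Y=Z$ with probability $1/2+\eta$, independently of $Z$. Then $k^*=2$ and $D_n\to\eta$, so the IC fails along a subsequence.

Suppose now that $\limsup d_n\le0$. Take probabilities $\pi_j\propto1/j!$, so that $\sum_{i>j}\pi_i=o(\pi_j)$. Recursively choose increasing $n_j$, and set $M_j=\lceil\pi_jn_j\rceil$, so that
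$$d_{n_j}\le\pi_j/j,\qquad\pi_j^2n_j\ge j^2\Big(1+\sum_{i<j}M_i\Big).$$
Let $S_j$ be a shattered set of size $M_j$. Generate $W$ by choosing component $j$ with probability $\pi_j$ and then a uniform point of $S_j$. Let $Z$ and $Y$ be fair bits, independent of each other and of $W$. Every model has risk $1/2$, so $k^*=1$.

At $n=n_j$, split the empirical average of $\ell-1/2$ according to the component that generated each observation. Components after $j$ contribute $o_{\Pr}(\pi_j)$, uniformly over both hypotheses.

For components before $j$, let $T_{w,z}$ be the sum of $2Y_i-1$ over their observations at $(w,z)$. Their contribution is uniformly at most $(2n)^{-1}\sum_{w,z}|T_{w,z}|$ in absolute value. By the Cauchy–Schwarz inequality, this has mean at most $(\sum_{i<j}M_i/n)^{1/2}=o(\pi_j)$.

For component $j$, both minimisations separate over the points of $S_j$, since that set is shattered. Each point contributes a nonnegative amount to the difference of the minima. It contributes $1/n$ if it receives exactly two observations from this component, and these differ in both $Z$ and $Y$. Let $N_j$ count such points. Then
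$$D_{n_j}\ge N_j/n_j-o_{\Pr}(\pi_j).$$
With $q=\pi_j/M_j$, we have $nq\to1$, and so
$$\frac{\mathrm EN_j}{M_j}=\frac14\binom n2q^2(1-q)^{n-2}\to\frac1{8e}.$$
Since $0\le N_j\le M_j$, the event $\{N_j\ge M_j/(16e)\}$ has probability at least $1/(16e)-o(1)$. As $M_j/n_j\ge\pi_j$, it follows that $\liminf_j\Pr(\hat K_{n_j}=2)>0$.

**Case (c).** Refine the Polish topology of $\mathbb W$, without changing its Borel sets, so that every $h\in\mathcal C$ is continuous (Kechris, 1995, Sec. 13.A). After discarding countably many points, the uncountable finitely shattered set $S$ has no isolated points.

Starting from $\mathbb W$, build a binary tree of closed balls as follows. At level $d$, choose two distinct points of $S$ in the interior of each set from level $d-1$. Finitely many classifiers shatter these $2^d$ points. Around the points, choose disjoint closed balls of radius at most $2^{-d}$, inside their parents, on which these classifiers are constant.

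The branches of the tree define a Cantor set $C$ that is finitely shattered. Moreover, $\mathcal C$ contains a classifier equal to $0$ throughout $C$, and one equal to $1$ throughout $C$.

Define $Q$ by giving $W$ a nonatomic law on $C$ and letting $Z=Y$ be an independent fair bit. Let $\mathcal S$ consist of the states $(\mu,s)$ with $s>0$ for which $\mu$ is carried by points $(w,y,y)$ with distinct $w\in C$.

For such a state, the two classifiers that are constant on $C$ give $v_2(\mu+sQ)=0$. Every $h\in\mathcal C$ has risk $1/2$ under $Q$, and some $h$ makes no errors under $\mu$. Hence $v_1(\mu+sQ)=s/2$, and (S1) holds for $\Delta=v_1-v_2$.

Almost surely, newly sampled covariates differ from each other and from those in $\mu$. Property (S2) therefore holds with any $t\in[0,s]$ such that $0<s-t<\epsilon$. Lemma 3 completes the proof. ∎
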